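\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf A DIRECT COUPLING OF THE DIRICHLET PROCESS}
\vspace{2pt}
\centerline{\large\bf WITH THE BROWNIAN BRIDGE}
\vspace{.4cm}

\begin{quotation}
\small
\noindent{\it Abstract:}
A Dirichlet process with concentration parameter $a$, centered at its base
measure and multiplied by $\sqrt a$, converges to a Brownian bridge as
$a\to\infty$. We give a short proof of this theorem which uses no central limit
theorem and no tightness criterion. The relative difference between the masses
of the two halves of a dyadic interval becomes exactly standard normal when it
is multiplied by an independent chi variable. These normal variables define a
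Brownian bridge, and one second moment calculation shows that this bridge is
uniformly close to the scaled process.

\vspace{9pt}
\noindent{\it Key words and phrases:}
Beta and gamma distributions, Brownian bridge, coupling, Dirichlet process,
weak convergence.
\end{quotation}

\section{Introduction}

The Dirichlet process of Ferguson (1973) is the standard Bayesian prior for an
unknown distribution. It is built from gamma variables. If $G_1,\ldots,G_k$ are
independent gamma variables with shapes $a_1,\ldots,a_k$ and a common scale,
the law of $(G_1,\ldots,G_k)/\sum_iG_i$ is the Dirichlet distribution
$D(a_1,\ldots,a_k)$. For $k=2$, a change of variables gives the familiar fact
that
\begin{equation}\label{bg}
\frac{G_1}{G_1+G_2}\sim\mathrm{Beta}(a_1,a_2)
\quad\text{is independent of}\quad
G_1+G_2\sim\mathrm{Gamma}(a_1+a_2).
\end{equation}

Given a number $a>0$ and a probability measure $H$, the notation
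$P_a\sim DP(a,H)$ means that $P_a$ is a random probability measure whose masses
on each finite measurable partition $A_1,\ldots,A_k$ have the law
$D(aH(A_1),\ldots,aH(A_k))$. A set with $H(A)=0$ has mass zero almost surely.
The first two moments are those of a beta distribution:
\begin{equation}\label{mom}
E\,P_a(A)=H(A),\qquad \mathrm{Var}\,P_a(A)=\frac{H(A)(1-H(A))}{a+1}.
\end{equation}
On the line we identify a measure with its distribution function, and for any
function $x$ and interval $I=(s,t]$ we put $x(I)=x(t)-x(s)$.

Let $\lambda$ be Lebesgue measure on $[0,1]$ and let $P_a\sim DP(a,\lambda)$.
The main theorem of Al Labadi and Zarepour (2011) states that
\begin{equation}\label{Da}
D_a(t)=\sqrt a\,\bigl(P_a(t)-t\bigr),\qquad 0\le t\le 1,
\end{equation}
converges in distribution to a Brownian bridge in the Skorokhod space $D[0,1]$
as $a\to\infty$. They obtain the finite-dimensional limits from Stirling's
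formula and Scheff\'e's theorem, and then appeal to the moment criterion of
Billingsley (1999, Theorem 13.5). Their preprint checks the moment bound for
the increments of $P_a$, while the criterion requires it for those of $D_a$.
A fourth moment bound of the required kind appears in Hjort and Petrone (2007).
Hu and Zhang (2020) treat a wider class of priors by the method of moments.

Other proofs transfer the result from another functional limit theorem. The
shortest one we know writes $P_a(t)=\gamma(at)/\gamma(a)$ for a gamma process
$\gamma$ and applies the invariance principle to $\gamma$; see Feng (2010,
Chapter 7). James (2008, Theorem 4.2) combines a gamma decomposition with
central limit theorems for processes indexed by functions. Lo (1987) and
Borovkov (2019, Lemma 1) derive strong approximations, for the posterior process
and for Dirichlet vectors with integer parameters, from the theory begun by
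Koml\'os, Major and Tusn\'ady (1975). In each case the passage to a Gaussian
process is made by the theorem that is quoted.

The proof in this paper quotes no such theorem. It uses (\ref{bg}),
(\ref{mom}) and the definition of the Brownian bridge. The plan of matching two
processes along the dyadic intervals is due to Koml\'os, Major and Tusn\'ady
(1975). The closest construction we know is that of Bouzebda and Nessigha (2026,
proof of Theorem 2.9), who place uniform order statistics and a bridge on one
dyadic tree by means of an analytic comparison of the symmetric beta and normal
laws. We replace that comparison by an exact identity: a centered symmetric
beta variable times a suitable independent chi variable is normal. The identity
is classical, but we have not seen it used for this purpose. It makes the
coupling error a product of two independent factors, whose second moments are
immediate.

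\section{Asymptotic Behavior of the Dirichlet Process}

Throughout this section $P_a\sim DP(a,\lambda)$, the parameter $a>0$ is real,
and $\|x\|=\sup_{0\le t\le1}|x(t)|$. Other base measures are treated in
Corollary \ref{cor}. The dyadic intervals of level $j\ge0$ are
$((k-1)2^{-j},k2^{-j}]$, $1\le k\le 2^j$. For a dyadic interval $I=(s,t]$ with
left half $I'$ and right half $I''$, put $\Delta_Ix=x(I')-x(I'')$. Equivalently,
\begin{equation}\label{mid}
x\Bigl(\frac{s+t}2\Bigr)=\frac{x(s)+x(t)}2+\frac{\Delta_Ix}2 .
\end{equation}

A Brownian bridge $B$ is a centered Gaussian process on $[0,1]$ with continuous
paths and covariance $\min(s,t)-st$. We recall the midpoint construction of
L\'evy (1948). The functions $1_{I'}-1_{I''}$ are orthogonal and have integral
zero, so the variables $\Delta_IB/\sqrt{\lambda(I)}$ are independent and
standard normal. Starting from $B(0)=B(1)=0$, they determine $B$ at the dyadic
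points through (\ref{mid}). Any other independent standard normal family $(Z_I)$,
put into the same recursion, gives a process on the dyadic points with the same
law. That process is therefore almost surely uniformly continuous, and it
extends to a Brownian bridge $\widetilde B$ with
\begin{equation}\label{levy}
\Delta_I\widetilde B=\sqrt{\lambda(I)}\,Z_I\qquad\text{for every dyadic } I.
\end{equation}

The Dirichlet process has a parallel description in terms of the variables
\[
Y_I=\frac{P_a(I')-P_a(I'')}{P_a(I)} .
\]
This is its P\'olya tree property (Ferguson 1974). The appendix derives it from
(\ref{bg}).

\begin{lemma}\label{tree}
The variables $Y_I$ are independent. Each $Y_I$ is symmetric and independent of
$P_a(I)$, and $Y_I^2\sim\mathrm{Beta}(1/2,\,a\lambda(I)/2)$.
\end{lemma}

The following lemma is the main step.

\begin{lemma}\label{couple}
For every $a>0$ there is a Brownian bridge $B_a$, on an extension of the
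probability space of $P_a$, such that
\[
E\bigl[\bigl(\Delta_I(D_a-B_a)\bigr)^2\bigr]\le\frac3a
\qquad\text{for every dyadic } I.
\]
\end{lemma}

\begin{proof}
For a given $I$ write $l=\lambda(I)$ and $b=al$. Take variables $R_I\ge0$,
independent of one another and of $P_a$, with $R_I^2\sim\chi^2_{b+1}$. Here
$\chi^2_\nu$ is the gamma law with shape $\nu/2$ and scale $2$, which has mean
$\nu$ and variance $2\nu$. Put
\[
Z_I=R_IY_I .
\]
By Lemma \ref{tree} and (\ref{bg}), the pair $(Y_I^2,R_I^2)$ has the law of
$(G_1/(G_1+G_2),\,G_1+G_2)$ for independent $G_1\sim\chi_1^2$ and
$G_2\sim\chi^2_b$. Hence $Z_I^2\sim\chi^2_1$. As $Z_I$ is symmetric, it is
standard normal. The $Z_I$ are independent, so we may let $B_a$ be the bridge in
(\ref{levy}).

Now $\Delta_ID_a=\sqrt a\,P_a(I)Y_I$ and $\Delta_IB_a=\sqrt l\,R_IY_I$ share the
factor $Y_I$. Since $\sqrt a\,P_a(I)=D_a(I)+\sqrt{lb}$,
\[
\Delta_I(D_a-B_a)=Y_I\Bigl(D_a(I)-\sqrt l\,\bigl(R_I-\sqrt b\bigr)\Bigr).
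\]
The variables $Y_I$, $D_a(I)$ and $R_I$ are independent. We have
$EY_I^2=1/(b+1)$, while $ED_a(I)=0$ and $ED_a(I)^2\le l$ by (\ref{mom}).
Finally, $E(R_I-\sqrt b)^2\le E(R_I^2-b)^2/b=(2b+3)/b$. Therefore
\[
E\bigl[\bigl(\Delta_I(D_a-B_a)\bigr)^2\bigr]
\le\frac l{b+1}\Bigl(1+\frac{2b+3}b\Bigr)=\frac{3l}b=\frac3a. \qedhere
\]
\end{proof}

\noindent{\bf Remark 1.} When $b$ is an integer, $Y_I$ is distributed as one
coordinate of a uniform point on the unit sphere of $\mathbb R^{b+1}$. The
formula $Z_I=R_IY_I$ is then the polar decomposition of a standard Gaussian
vector, read in that coordinate.

\medskip
It remains to add these errors down to a suitable level, and to fill the gaps by
monotonicity as in the usual proof of the Glivenko--Cantelli theorem.

\begin{theorem}\label{main}
As $a\to\infty$, $\|D_a-B_a\|\to0$ in probability. In particular,
\[
\sqrt a\,\bigl(P_a(\cdot)-\lambda(\cdot)\bigr)\overset d\longrightarrow B(\cdot)
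\]
in $D[0,1]$ with the Skorokhod topology.
\end{theorem}

\begin{proof}
Let $X=D_a-B_a$ and $M_j=\max_{0\le k\le2^j}|X(k2^{-j})|$. Then $M_0=0$, and
(\ref{mid}) gives
\[
M_{j+1}\le M_j+\frac12\Bigl(\sum_{I\text{ of level }j}(\Delta_IX)^2\Bigr)^{1/2}.
\]
By Lemma \ref{couple} and Jensen's inequality,
\begin{equation}\label{grid}
EM_n\le\frac12\sum_{j=0}^{n-1}\sqrt{3\cdot2^j/a}\le3\sqrt{2^n/a}.
\end{equation}
If $(s,t]$ has level $n$ and $s\le u\le t$, then $P_a(s)\le P_a(u)\le P_a(t)$,
so that
\[
D_a(s)-\sqrt a\,2^{-n}\le D_a(u)\le D_a(t)+\sqrt a\,2^{-n}.
\]
Writing $w(x,\delta)=\sup_{|u-v|\le\delta}|x(u)-x(v)|$, we get
\begin{equation}\label{fill}
\|X\|\le M_n+\sqrt a\,2^{-n}+w(B_a,2^{-n}).
\end{equation}
For $a\ge1$ choose $n$ with $a^{2/3}\le2^n<2a^{2/3}$. By (\ref{grid}), the sum
of the first two terms in (\ref{fill}) has mean at most $6a^{-1/6}$. Since $B_a$
has the law of $B$, Markov's inequality gives, for every $\epsilon>0$,
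\[
\Pr\{\|X\|>2\epsilon\}\le\frac{6a^{-1/6}}{\epsilon}
+\Pr\{w(B,a^{-2/3})>\epsilon\}.
\]
The right side tends to zero because $B$ has continuous paths.

The Skorokhod distance is at most the uniform distance. Hence
$Ef(D_a)-Ef(B)=E[f(D_a)-f(B_a)]\to0$ for every bounded, uniformly continuous
$f$ on $D[0,1]$, which is convergence in distribution.
\end{proof}

Because the approximation is uniform, it carries over to any base measure on
the line.

\begin{corollary}\label{cor}
Let $H$ be any distribution function on $\mathbb R$, continuous or not. Then
$P_a\circ H\sim DP(a,H)$ and, as $a\to\infty$,
\[
\sup_{x\in\mathbb R}
\Bigl|\sqrt a\,\bigl(P_a(H(x))-H(x)\bigr)-B_a(H(x))\Bigr|\to0
\quad\text{in probability}.
\]
\end{corollary}

\begin{proof}
For $0<u<1$ let $H^{-1}(u)=\inf\{x:H(x)\ge u\}$, so that $H^{-1}(u)\le x$
exactly when $u\le H(x)$. The images of $\lambda$ and $P_a$ under $H^{-1}$ thus
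have distribution functions $H$ and $P_a\circ H$. Taking preimages of a
partition of $\mathbb R$ shows that $P_a\circ H\sim DP(a,H)$. The supremum is at
most $\|D_a-B_a\|$.
\end{proof}

\noindent{\bf Remark 2.} The joint asymptotic normality of
$\sqrt a\,(P_a(S_i)-\lambda(S_i))$ for Borel sets $S_1,\ldots,S_k$, from which
Al Labadi and Zarepour (2011) start, is here a consequence. Replace the cells of
the partition generated by the $S_i$ with consecutive intervals of the same
Lebesgue measures. This does not change the joint law of their masses, so
Theorem \ref{main} gives a centered normal limit with covariances
$\lambda(S_i\cap S_j)-\lambda(S_i)\lambda(S_j)$.

\medskip
\noindent{\bf Remark 3.} With the standard estimate
$Ew(B,\delta)=O(\sqrt{\delta\log(1/\delta)})$, inequality (\ref{fill}) also
gives $E\|D_a-B_a\|=O(a^{-1/6})$. This rate is not meant to be sharp. The strong
approximation in Borovkov (2019, Lemma 1), which rests on much finer estimates,
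has error of order $a^{-1/2}\log a$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Al Labadi, L. and Zarepour, M. (2011). The Dirichlet process with large
concentration parameter. arXiv:1109.5261.

Billingsley, P. (1999). {\it Convergence of Probability Measures}, 2nd edition.
Wiley, New York.

Borovkov, K. (2019). Gaussian process approximations for multicolor P\'olya urn
models. arXiv:1912.09665.

Bouzebda, S. and Nessigha, N. (2026). Strong approximations and functional limit
laws for the empirical and quantile processes of uniform non-overlapping
$k$-spacings. arXiv:0807.3868, version of December 2026.

Feng, S. (2010). {\it The Poisson--Dirichlet Distribution and Related Topics}.
Springer, Berlin.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems.
{\it Ann. Statist.} {\bf 1}, 209--230.

Ferguson, T. S. (1974). Prior distributions on spaces of probability measures.
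{\it Ann. Statist.} {\bf 2}, 615--629.

Hjort, N. L. and Petrone, S. (2007). Nonparametric quantile inference using
Dirichlet processes. In {\it Advances in Statistical Modeling and Inference}
(V. Nair, ed.). World Scientific. Also arXiv:2608.08355.

Hu, Y. and Zhang, J. (2020). Functional central limit theorems for
stick-breaking priors. arXiv:2011.10138.

James, L. F. (2008). Large sample asymptotics for the two-parameter
Poisson--Dirichlet process. {\it IMS Collections} {\bf 3}, 187--199.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial
sums of independent RV's, and the sample DF. I. {\it Z. Wahrsch. Verw. Gebiete}
{\bf 32}, 111--131.

L\'evy, P. (1948). {\it Processus Stochastiques et Mouvement Brownien}.
Gauthier-Villars, Paris.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap.
{\it Ann. Statist.} {\bf 15}, 360--375.

\endgroup

\section*{Appendix: Proof of Lemma \ref{tree}}

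Fix $n\ge1$. Attach independent gamma variables of shape $a2^{-n}$ to the
intervals of level $n$, and for $I$ of level at most $n$ let $G_I$ be the sum of
those inside $I$. The masses $P_a(I)$ have the same joint law as the ratios
$G_I/G_{(0,1]}$. Apply (\ref{bg}) to the two halves of each $I$ of level $n-1$.
The ratios $G_{I'}/G_I$ and the sums $G_I$ of this level are all independent,
and the sums are again gamma variables. The step can therefore be repeated up to
level $0$. As $n$ is arbitrary, the variables $V_I=P_a(I')/P_a(I)$ are
independent, and $V_I\sim\mathrm{Beta}(b/2,b/2)$ with $b=a\lambda(I)$.

Thus $Y_I=2V_I-1$ has density proportional to $(1-y^2)^{b/2-1}$ on $(-1,1)$. It
is symmetric, and its square is $\mathrm{Beta}(1/2,b/2)$. Finally, $P_a(I)$ is a
product of factors $V_J$ or $1-V_J$ over the dyadic intervals $J$ strictly
containing $I$, so it is independent of $Y_I$. \qed

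\end{document}
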